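# SUBMODULAR FLOWS WITH A NONSEPARABLE COST FUNCTION IN TIME INDEPENDENT OF THE COSTS

Claude

*Autonomous unpublished manuscript*

The integral submodular flow problem with an M-convex cost on the boundary and convex costs on the arcs is solved with $O(n^6\log U)$ function evaluations and elementary operations. Here $n$ is the number of vertices of a simple digraph, $U$ bounds the diameters of the domains, and one point of each domain is given. The costs may lie in any totally ordered abelian group, and they are only added, subtracted and compared. The dependence on $U$ is best possible for deterministic algorithms. The proof rests on a theorem that confines the displacement from any point to a minimizer of an M-convex function to a flow with locally determined capacities.

## 1. Introduction

Murota [17] extended the submodular flow problem of Edmonds–Giles [5] by charging a nonseparable cost for the boundary of the flow. The extended problem is the central optimization problem of discrete convex analysis. It contains convex-cost network flow, weighted polymatroid intersection, valuated matroid intersection, and the computation of competitive equilibria for substitutable indivisible goods.

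Let $G=(V,A)$ be a digraph with $n\ge2$ vertices and without loops or parallel arcs, and let $R$ be a totally ordered abelian group. For $\varphi:A\to\mathbb Z$, let $\partial\varphi(v)$ be the flow leaving $v$ minus the flow entering $v$. We are given convex functions $f_a:\mathbb Z\to R\cup\{+\infty\}$ $(a\in A)$ and an M-convex function $f:\mathbb Z^V\to R\cup\{+\infty\}$ (see Section 2.1).

**[Problem (P)]** Minimize
$$\sum_{a\in A}f_a(\varphi(a))+f(\partial\varphi)\qquad\text{over }\varphi:A\to\mathbb Z.$$

Capacities and submodular constraints are expressed by infinite values. In the notation of [17], $f=-\omega$.

The optimality criteria of [17] hold for every $R$, and they lead to a cycle-canceling method with no polynomial bound. We ask whether (P) can be solved efficiently in the generality in which it was posed. The functions are given by evaluation oracles. A *step* is one of the following:

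- an evaluation;
- an addition, subtraction or comparison in $R$;
- an arithmetic operation on integers whose length is logarithmic in the dimensions and the flow values.

**Theorem 1.1.** *Suppose that the domains of $f$ and of the $f_a$ have $\ell_\infty$-diameter at most $U$, where $U\ge2$, and that one point of each domain is given. Then in $O(n^6\log U)$ steps one can either find an optimal flow for* (P)*, with a potential certifying its optimality, or conclude that* (P) *is infeasible.*

No strongly polynomial algorithm exists in this model, because $\Omega(\log U)$ evaluations are needed already for $n=2$ (Theorem 3.2; compare Hochbaum [8]). Thus the complexity of (P) is determined up to a polynomial factor in $n$. We do not claim that the exponent 6 is optimal, and we do not treat real-valued flows.

Bounds that are independent of the costs are known in several special cases: separable convex network flows (Minoux [13], Hochbaum–Shanthikumar [9]), separable convex submodular flows (Iwata [10]), valuated matroid intersection (Murota [16]), and the minimization of one M-convex function (Shioura [20], Tamura [21]). These specialized algorithms are not superseded here.

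The obstacle in the general case is that the restriction of an M-convex function to a coarser lattice need not be M-convex. The direct scaling algorithm of Moriguchi–Murota [14] therefore assumes that it is. Without that assumption, Iwata–Shigeno [12] gave a polynomial algorithm for integer-valued costs. Iwata–Moriguchi–Murota [11] improved the bound to $O(n^6(\log U)^2\log K)$, where $K$ bounds the cost differences. This is the best published bound for (P) that we know. Theorem 1.1 removes the integrality of the costs, the factor $\log K$, and one factor $\log U$. For real costs, the oracle method for linear programming of Dadush–Végh–Zambelli [2] suggests another way to remove $\log K$. It uses general real arithmetic, and combining it with a minimization oracle would introduce a second factor $\log U$.

Our algorithm never forms a scaled function. It keeps an exact potential and only approximate minimizers for that potential. It raises the potential on a set of vertices with large excess, by an amount read from marginal costs far from the current point. Two properties of M-convexity control the effect. Lemma 2.1 shows that the exact minimizers, which are not computed, move far enough. Theorem 2.2 shows that their movement is a flow with small entries, which a complete digraph of small capacity can absorb.

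Relaxation by a complete digraph comes from Iwata [10] and Fleischer–Iwata–McCormick [6], and it is also used in [11]. Raising prices above a gap in the excesses, with the Euclidean norm as the measure of progress, comes from algorithms for markets with divisible goods [1], [3], [4].

Section 2 develops the properties of M-convex functions that we need. Section 3 states the algorithm for a slightly more general problem, and Section 4 draws consequences. The analysis is given in Section 5. The Appendix computes a projection used by the algorithm.

## 2. M-convex functions

### 2.1. Definitions

We write $\chi_u$ and $\chi_X$ for characteristic vectors, and put $x(X)=\sum_{v\in X}x(v)$ and $d(x,y)=\frac12\|x-y\|_1$. A function $h:\mathbb Z^V\to R\cup\{+\infty\}$ is *M-convex* if its domain $\operatorname{dom}h=\{x\mid h(x)<+\infty\}$ is nonempty and the following holds.

**(EXC)** If $x,y\in\operatorname{dom}h$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
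$$h(x)+h(y)\ge h(x-\chi_u+\chi_v)+h(y+\chi_u-\chi_v).$$

We call $v$ a *partner* for $(x,y,u)$. The sum $x(V)$ is constant on the domain. The function is convex on every line in a direction $\chi_v-\chi_u$.

M-convexity is preserved by translation, by $x\mapsto-x$, by restriction to a box meeting the domain, and by passing to
$$h[p](x)=h(x)+\langle p,x\rangle\qquad(p\in R^V).$$
A point $x\in\operatorname{dom}h$ is a minimizer if and only if no point $x-\chi_u+\chi_v$ has smaller value [17, Theorem 2.2].

Call $h$ *strict* if the partner can be chosen to give strict inequality whenever $x(u)\ge y(u)+2$. The operations above preserve strictness. It follows from the definition that

$$\text{two minimizers of a strict function differ by at most 1 in each coordinate.}\tag{2.1}$$

If $h$ is M-convex, then $x\mapsto(h(x),\|x\|_2^2)$ is a strict M-convex function with values in the lexicographically ordered group $R\times\mathbb Z$. Indeed, the exchange in (EXC) never increases $\|x\|_2^2+\|y\|_2^2$, and it decreases this sum if $x(u)\ge y(u)+2$.

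### 2.2. Marginal costs

Let $h$ be M-convex, $x\in\operatorname{dom}h$, and $k\ge1$. The cost of the $k$th unit moved from $u$ to $v$ is
$$\Delta_k(x,u,v)=h\big(x+k(\chi_v-\chi_u)\big)-h\big(x+(k-1)(\chi_v-\chi_u)\big).$$
It is $+\infty$ if the first term is infinite, and it is $0$ if $u=v$. For $u\ne v$ it is nondecreasing in $k$. If $h$ is strict, it is strictly increasing as long as it is finite.

**Lemma 2.1.** *For $x,y\in\operatorname{dom}h$, $u,v,w\in V$ and $k\ge1$,*

$$\Delta_k(x,u,w)\le\Delta_k(x,u,v)+\Delta_k(x,v,w),\tag{2.2}$$

$$\Delta_k(y,u,v)\le\Delta_{k+d(x,y)}(x,u,v).\tag{2.3}$$

*Proof.* In both inequalities we may assume that the right-hand side is finite. We use induction on $k$.

Inequality (2.2) is trivial if $v\in\{u,w\}$, and it follows from convexity on a line if $u=w$. So let $u,v,w$ be distinct, and put
$$a=x+k(\chi_v-\chi_u),\qquad b=x+k(\chi_w-\chi_v),\qquad c=x+(k-1)(\chi_w-\chi_u).$$
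If $k=1$, the only possible partner for $(b,a,w)$ is $v$, and (EXC) gives (2.2). If $k>1$, then $c\in\operatorname{dom}h$ by induction. The only possible partner for $(c,a,u)$, and also for $(b,c,w)$, is $v$. Hence
$$\Delta_1(c,u,v)\le\Delta_k(x,u,v),\qquad \Delta_1(c,v,w)\le\Delta_k(x,v,w).$$
Since $\Delta_k(x,u,w)=\Delta_1(c,u,w)$, the case $k=1$ at the point $c$ gives (2.2).

For (2.3), let $u\ne v$. By (EXC), $x$ and $y$ are joined within the domain by $d(x,y)$ unit exchanges. So we may assume $y=x-\chi_s+\chi_t$ with $s\neq t$. Put
$$\delta=\chi_v-\chi_u,\qquad a=x+(k+1)\delta,\qquad b=y+(k-1)\delta.$$
Then $b\in\operatorname{dom}h$ by induction, and we must show that
$$h(a)+h(b)\ge h(a-\delta)+h(b+\delta).$$
As $a-b=2\delta+\chi_s-\chi_t$, a partner for $(a,b,v)$ is $u$ or $t$. If it is $u$, we are done. Otherwise $t\notin\{u,v\}$, and the exchange produces $a'=a-\chi_v+\chi_t$ and $b'=b+\chi_v-\chi_t$. Now $a'-b'=\chi_s+\chi_t-2\chi_u$, so the partner for $(a',b',t)$ is $u$. This second exchange produces $a-\delta$ and $b+\delta$. ∎

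**Remark 2.1.** Marginal costs at neighboring points may differ by arbitrarily large amounts. Inequality (2.3) says that an error in the point amounts only to a shift in the index $k$. This is why no assumption on the size of the costs will be needed.

### 2.3. Location of the minimizers

For $y\in\operatorname{dom}h$, let $\ell(u,v)$ be the number of indices $k\ge1$ with $\Delta_k(y,u,v)<0$. Thus $h$ decreases for exactly $\ell(u,v)$ units along the ray from $y$ in the direction $\chi_v-\chi_u$. We regard $\ell$ as a capacity function on the complete digraph on $V$.

**Theorem 2.2.** *Let $h$ be M-convex with bounded domain, and let $y\in\operatorname{dom}h$. There is an integral flow $\tau$ with $0\le\tau\le\ell$ such that $y-\partial\tau$ minimizes $h$.*

*Proof.* By (EXC), the set $B=\{y-x\mid x\text{ minimizes }h\}$ consists of the integer points of an integral base polyhedron (see [17, Section 2.1]). Frank's feasibility theorem [7] states that an integral $\tau$ with $0\le\tau\le\ell$ and $\partial\tau\in B$ exists if and only if
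$$\min_{z\in B}z(X)\le\sum_{u\in X,\ v\notin X}\ell(u,v)\qquad(X\subseteq V).\tag{2.4}$$

Fix $X$. Minimize $h$ over the box of vectors that are at most $y$ on $X$ and at least $y$ outside $X$. Among the solutions choose $z$ with $z(X)$ largest. We first show that
$$y(u)-z(u)\le\sum_{v\notin X}\ell(u,v)\qquad(u\in X).\tag{2.5}$$

Put $y_0=y$. For $j=1,\dots,y(u)-z(u)$, let $v_j$ be a partner for $(y_{j-1},z,u)$, and put $y_j=y_{j-1}-\chi_u+\chi_{v_j}$. Then $v_j\notin X$. The point $z+\chi_u-\chi_{v_j}$ lies in the box and has a larger sum on $X$ than $z$, so its value exceeds $h(z)$. Hence $h(y_j)<h(y_{j-1})$.

Suppose that $v_j=v$ is the $t$th occurrence of $v$ in this sequence. By induction on $t$, the point $y'=y+(t-1)(\chi_v-\chi_u)$ lies in the domain. The only possible partner for $(y_j,y',v)$ is $u$, and therefore
$$\Delta_t(y,u,v)\le h(y_j)-h(y_{j-1})<0.$$
So $v$ occurs at most $\ell(u,v)$ times, which proves (2.5).

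It remains to find a minimizer $x$ of $h$ with $x(X)\ge z(X)$. Write $c(u,v)=\Delta_1(z,u,v)$. By the choice of $z$,
$$c(u,v)\ge0\qquad(u\in X,\ v\notin X).\tag{2.6}$$
Suppose that $z$ is not a minimizer. Call a pair *internal* if both its members lie in $X$ or both lie outside $X$. If some internal pair has $c<0$, let $(s,t)$ be an internal pair with $c(s,t)$ least. Otherwise let $(s,t)$ be any pair with $c(s,t)<0$; then $s\notin X$ and $t\in X$.

Put $z'=z-\chi_s+\chi_t$. For $u\in X$ and $v\notin X$ we have
$$h(z'-\chi_u+\chi_v)-h(z)\ge\min\{c(s,t)+c(u,v),\ c(s,v)+c(u,t)\}.$$
This is immediate if $t=u$ or $s=v$, and it follows from (EXC) otherwise. The first sum is at least $c(s,t)$ by (2.6). If $(s,t)$ is internal, then one of the pairs $(s,v)$, $(u,t)$ is internal and the other is covered by (2.6). If $(s,t)$ is not internal, then both are internal and have $c\ge0$. In either case the second sum is also at least $c(s,t)$.

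Thus (2.6) holds at $z'$, while $h(z')<h(z)$ and $z'(X)\ge z(X)$. The domain is finite, so repeating this step leads to the required minimizer. Together with (2.5), this proves (2.4). ∎

**Remark 2.2.** For $\ell=0$, Theorem 2.2 is the local optimality criterion of [17]. For $\ell\le k-1$ it gives a minimizer within $\ell_\infty$-distance $(n-1)(k-1)$ of $y$. This is the proximity theorem of Moriguchi–Murota–Shioura [15], whose argument we adapted for (2.5). The algorithm needs the separate bound for each pair.

## 3. The algorithm

We treat the arcs and the boundary alike. Let $V_1,\dots,V_m\subseteq V$, with $n_i=|V_i|\ge2$, and let $f_i$ be M-convex on $\mathbb Z^{V_i}$. Vectors on $V_i$ are extended by zeros to $V$. Let $b\in\mathbb Z^V$.

**[Problem (Q)]** Minimize $\sum_i f_i(x_i)$ subject to $\sum_i x_i=b$.

A *certificate* for a feasible solution is a potential $p\in R^V$ such that $x_i$ minimizes $f_i[p]$ for every $i$. A solution with a certificate is optimal, because $\sum_i\langle p,x_i\rangle=\langle p,b\rangle$ for all feasible solutions.

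Suppose that every two-element subset of $V$ lies in at most $\kappa$ of the sets $V_i$. Counting pairs gives
$$\sum_i n_i^2\le2\kappa n^2.\tag{3.1}$$

**Theorem 3.1.** *Assume that $0\in\operatorname{dom}f_i\subseteq[-U,U]^{V_i}$ for every $i$, where $U\ge2$. In $O(\kappa^2n^6\log U)$ steps one can either find an optimal solution of* (Q) *with a certificate, or conclude that* (Q) *is infeasible.*

*Proof.* See Sections 5.1–5.3. ∎

Theorem 1.1 follows. Let $x^0\in\operatorname{dom}f$ and $\varphi^0(a)\in\operatorname{dom}f_a$ be the given points. For an arc $a=(u,v)$, take the function on $\mathbb Z^{\{u,v\}}$ with value $f_a(\varphi^0(a)+t)$ at $t(\chi_u-\chi_v)$ and $+\infty$ elsewhere. For the boundary take $z\mapsto f(x^0-z)$. With $b=x^0-\partial\varphi^0$, this is an instance of (Q) with $\kappa=3$. For linear arc costs, its certificate is a potential in the sense of [17, Theorem 3.1].

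**Theorem 3.2.** *For $R=\mathbb Q$ and $n=2$, every deterministic algorithm for* (P) *needs more than $\log_2((U+2)/3)$ evaluations in the worst case.*

*Proof.* See Section 5.4. ∎

The algorithm has two ingredients. The first is approximate minimization. Let $h$ be a strict M-convex function of $\nu\ge2$ variables with bounded domain, and let $s$ be a positive integer. Call $y\in\operatorname{dom}h$ *$s$-close* for $h$ if
$$y(v)\le x(v)+2\nu s\qquad\text{for every }v\text{ and every minimizer }x.$$
The coordinate sums of $x$ and $y$ agree, so this implies $d(x,y)\le2\nu^2s$.

**Lemma 3.3.** (1) *From a $\nu s$-close point, an $s$-close point can be found in $O(\nu^3)$ steps.*

(2) *From a $1$-close point, a minimizer can be found in $O(\nu^4)$ steps.*

*Proof.* See Section 5.1. ∎

The second ingredient measures infeasibility. For $\alpha>0$ put
$$Z_\alpha=\{\partial\psi\mid\psi\text{ is a real flow on the complete digraph on }V,\ 0\le\psi\le\alpha\}.$$
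For $e\in\mathbb Z^V$ with $e(V)=0$, let $r_\alpha(e)$ be $e$ minus its Euclidean projection onto $Z_\alpha$. The Appendix computes $r_\alpha(e)$ in $O(n^2)$ steps.

We may assume that $b(V)=0$ and $\|b\|_\infty\le\kappa nU$, since otherwise (Q) is infeasible. We also replace each $f_i$ by the strict function $(f_i,\|\cdot\|_2^2)$. A certificate for the new problem yields one for the old by taking first components. From now on all $f_i$ are strict.

**[Algorithm]** Start with $p=0$, all $y_i=0$, and $\sigma$ equal to the least power of two not below $U$. Throughout,
$$\rho=2n^2\sigma,\qquad\alpha=4\kappa\rho.$$

**Step 1.** Compute $\hat e=\sum_i y_i-b$ and $\hat r=r_\alpha(\hat e)$. By sorting $\hat r$, look for a nonempty proper subset $X$ of $V$ with
$$\hat r(u)\ge\hat r(v)+2\alpha\qquad(u\in X,\ v\notin X).\tag{3.2}$$
If there is none, go to Step 3.

**Step 2.** With $\Delta^i$ denoting the marginal costs of $f_i[p]$, compute
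$$\lambda=\min\{\Delta^i_{3\rho}(y_i,u,v)\mid 1\le i\le m,\ u\in V_i\cap X,\ v\in V_i\setminus X\}.$$
If $\lambda=+\infty$ (this includes an empty minimum), report infeasibility. Otherwise replace $p$ by $p+\lambda\chi_X$. Use Lemma 3.3(1) repeatedly to make each $y_i$ $\sigma$-close for $f_i[p]$ again, and go to Step 1.

**Step 3.** If $\sigma=1$, go to Step 4. Otherwise halve $\sigma$, make each $y_i$ $\sigma$-close by Lemma 3.3(1), and go to Step 1.

**Step 4.** Replace each $y_i$ by a minimizer of $f_i[p]$, using Lemma 3.3(2). Remove the remaining excess by successive shortest paths, as in Section 5.3.

**Remark 3.1.** The algorithm uses $f_i[p]$ only through marginal costs. Each of these is a difference of two values of $f_i$ plus $p(v)-p(u)$. No inner product with $p$ is ever formed.

## 4. Separation, equilibria and unbounded domains

The discrete separation theorem [17, Theorem 4.2] now has an efficient form.

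**Corollary 4.1.** *Let $\zeta$ and $-\omega$ be M-convex on $\mathbb Z^V$, with $\omega\le\zeta$. Suppose that their domains intersect and have $\ell_\infty$-diameter at most $U$, where $U\ge2$, and that a point of each domain is given. Then $q\in R^V$ and $\beta\in R$ with*
$$\omega(x)\le\beta+\langle q,x\rangle\le\zeta(x)\qquad(x\in\mathbb Z^V)$$
*can be found in $O(n^6\log U)$ steps, with $\beta$ given in the form $\zeta(x^*)-\langle q,x^*\rangle$.*

*Proof.* After translations, apply Theorem 3.1 with $\kappa=2$ to $\zeta(x)$ and $-\omega(-z)$ under the constraint $x+z=0$. We obtain $x^*$ and $p$ such that $x^*$ minimizes $\zeta[p]$ and maximizes $\omega[p]$. Take $q=-p$ and $\beta=\zeta[p](x^*)$. ∎

A valuation on bundles of $n$ goods is *M$^\natural$-concave* if its negative becomes M-convex when a coordinate equal to minus the sum of the others is appended. Murota–Tamura [18] reduced the equilibrium problem for such valuations to (P). For unit supplies, a strongly polynomial algorithm is given by Paes Leme–Wong [19].

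**Corollary 4.2.** *Let $m$ bidders have M$^\natural$-concave valuations $\{0,\dots,U\}^n\to R$, given by oracles, and let at most $U$ units of each good be supplied, where $U\ge2$. An allocation of all units, together with prices at which every bidder's bundle maximizes value minus price, can be found in $O(m^2n^6\log(nU))$ steps.*

*Proof.* Append the extra coordinate and apply Theorem 3.1 with $\kappa=m$. Normalize the certificate to vanish at the extra coordinate. ∎

Infinite capacities are allowed in [17]. They cause no difficulty when an optimum exists.

**Corollary 4.3.** *Suppose that $0\in\operatorname{dom}f_i$ for all $i$, the domains being possibly unbounded. If* (Q) *has an optimal solution with entries of absolute value at most $U^*$, where $U^*\ge2$, then an optimal solution can be found in $O(\kappa^2n^6\log U^*)$ steps without knowledge of $U^*$.*

*Proof.* For $U=2,2^2,2^4,2^8,\dots$, restrict all functions to $[-U,U]^{V_i}$ and apply Theorem 3.1. If a solution $(x_i)$ is returned, give the arc $(u,v)$ the length $\min_i\Delta_1(x_i,u,v)$, computed for the unrestricted functions $f_i$ with $u,v\in V_i$. The solution is optimal for (Q) if and only if there is no negative cycle. This is [17, Theorem 3.2], applied to the direct sum of the $f_i$, with each copy of a vertex joined to that vertex by a free arc. The test takes $O(\kappa n^2+n^3)$ steps. It succeeds at the latest when $U\ge U^*$, and the running times form a geometric series. ∎

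## 5. Proofs

### 5.1. Proof of Lemma 3.3

The procedure is a variant of the scaling methods of Shioura [20] and Tamura [21].

(1) Let $y$ be $\nu s$-close. Restrict $h$ to the vectors $z$ with $z(v)\ge y(v)-2\nu^2s$ for all $v$. This restriction is fixed at the start, and it excludes no minimizer.

Initially all coordinates are unmarked. While there is an unmarked coordinate, choose one, say $u$, and repeat the following until $u$ is marked.

> Choose $v$ minimizing $\Delta_s(y,u,v)$, where $v=u$ is allowed, and mark $v$. If $v\ne u$, replace $y$ by $y+js(\chi_v-\chi_u)$, with $j\in\{1,\dots,\nu\}$ as large as the domain permits.

The minimum is at most $\Delta_s(y,u,u)=0$, so $j=1$ is permitted.

When $v$ is chosen, (2.2) gives $\Delta_s(y,v,w)\ge0$ for all $w$. Hence $\ell(v,w)\le s-1$. By Theorem 2.2 and (2.1), every minimizer $x$ satisfies
$$x(v)\ge y(v)-(\nu-1)(s-1)-1\ge y(v)-\nu s.$$
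After the move we therefore have $y(v)\le x(v)+2\nu s$. A marked coordinate changes only if it is chosen again, and then the same argument applies. So the final point is $s$-close.

Consider the moves made for a fixed $u$. Before them $y(u)$ has not changed, so the lower bound permits at most $2\nu$ moves with $j=\nu$. After a move to $v$ with $j<\nu$, the resulting point $\bar y$ satisfies $\bar y+s(\chi_v-\chi_u)\notin\operatorname{dom}h$.

We claim that $v$ is not chosen again for this $u$. Otherwise, let $y$ be the current point at the first such time, and put $z=y+s(\chi_v-\chi_u)\in\operatorname{dom}h$. The only coordinate in which $z$ is below $\bar y$ is $u$. By (EXC) we can return to $u$, one at a time, the units received since $\bar y$ by coordinates other than $v$. This gives $\bar y+s(\chi_v-\chi_u)\in\operatorname{dom}h$, a contradiction.

Thus there are $O(\nu)$ moves for each $u$, and each takes $O(\nu)$ steps.

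(2) Append $x$ itself as a last lexicographic component of $h(x)$. The function stays M-convex and now has a unique minimizer $x^*$. Restrict it to $z(v)\ge y(v)-2\nu$ for all $v$, and run the same procedure with $s=1$ and $j=1$.

After $v$ has been chosen and the move made, no unit move out of $v$ is improving, by the choice of $v$. Theorem 2.2 gives $y(v)\le x^*(v)$. At the end $y\le x^*$, and hence $y=x^*$. There are $O(\nu^2)$ moves. Each needs $O(\nu)$ evaluations and lexicographic comparisons, and each comparison takes $O(\nu)$ steps. ∎

### 5.2. Analysis of Steps 1–3

A *phase* is a period during which $\sigma$ is constant. We show that, whenever Step 1 begins, each $y_i$ is $\sigma$-close for $f_i[p]$. This holds initially because $\sigma\ge U$. Step 3 restores it by one application of Lemma 3.3(1), because $n_i\ge2$. Step 2 is treated below.

For the analysis only, we keep a minimizer $x_i$ of each $f_i[p]$, and put
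$$e=\sum_i x_i-b,\qquad r=r_\alpha(e).$$
By closeness and (3.1),
$$d(x_i,y_i)\le\rho,\qquad\sum_i d(x_i,y_i)\le4\kappa n^2\sigma=\alpha/2.\tag{5.1}$$
Consequently $\|e-\hat e\|_\infty\le\alpha/2$ and $\|e-\hat e\|_2\le\alpha/\sqrt2$. The residual of a projection onto a closed convex set is nonexpansive, so $\|r-\hat r\|_2\le\alpha/\sqrt2$. Thus (3.2) implies
$$r(u)\ge r(v)+\alpha\qquad(u\in X,\ v\notin X).\tag{5.2}$$

Write $e=r+\partial\psi$ with $0\le\psi\le\alpha$. Since $\psi$ minimizes $\|e-\partial\psi\|_2$, inequality (5.2) forces
$$\psi(u,v)=\alpha,\qquad\psi(v,u)=0\qquad(u\in X,\ v\notin X).\tag{5.3}$$
Finally, (2.3) and (5.1) give
$$0\le\Delta^i_{2\rho}(x_i,u,v)\le\Delta^i_{3\rho}(y_i,u,v)\le\Delta^i_{4\rho}(x_i,u,v).\tag{5.4}$$
Here and in the next two proofs, $\Delta^i$ refers to the potential before it is changed.

**Lemma 5.1.** *If $\lambda=+\infty$ in Step 2, then* (Q) *is infeasible.*

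*Proof.* By (5.4), $\Delta^i_{4\rho}(x_i,u,v)=+\infty$ for $u\in V_i\cap X$ and $v\in V_i\setminus X$. Apply Theorem 2.2 at $x_i$ to the function equal to $z(X)$ on $\operatorname{dom}f_i$ and to $+\infty$ elsewhere. It shows that every $z_i\in\operatorname{dom}f_i$ satisfies
$$z_i(X)\ge x_i(X)-4\rho\,|V_i\cap X|\,|V_i\setminus X|.$$
Summing over $i$ and using (5.3), we get
$$\Big(\sum_i z_i-b\Big)(X)\ge e(X)-\alpha|X|\,|V\setminus X|=r(X).$$
The right-hand side is positive, by (5.2) and $r(V)=0$. ∎

**Lemma 5.2.** *Let $\lambda$ be finite, and put $p'=p+\lambda\chi_X$. There are minimizers $x_i'$ of $f_i[p']$ such that $e'=\sum_i x_i'-b$ satisfies*
$$\|r_\alpha(e')\|_2^2\le\|r\|_2^2-\alpha\rho.$$
*Moreover, each $y_i$ is $5n^2\sigma$-close for $f_i[p']$.*

*Proof.* By (5.4), $\lambda\ge0$. Passing from $p$ to $p'$ subtracts $\lambda$ from the marginal costs of pairs leaving $X$, and it decreases no other marginal cost. Consider the capacities $\ell$ of $f_i[p']$ at $x_i$. They vanish except on pairs leaving $X$. On those pairs they are less than $4\rho$, by (5.4) and the definition of $\lambda$.

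Theorem 2.2 therefore gives a minimizer
$$x_i'=x_i-\partial\tau_i,\qquad0\le\tau_i\le4\rho,$$
where $\tau_i$ is supported on the pairs in $V_i$ that leave $X$. Put $\tau=\sum_i\tau_i$. Then $\tau\le4\kappa\rho=\alpha$.

Let $|\tau|$ be the sum of the entries of $\tau$. We show that $|\tau|\ge\rho$. Let $(i,u,v)$ attain the minimum defining $\lambda$, and put $k=d(x_i,x_i')=|\tau_i|$. By (5.4), the optimality of $x_i'$, and (2.3), in this order,
$$\Delta^i_{2\rho}(x_i,u,v)\le\lambda\le\Delta^i_1(x_i',u,v)\le\Delta^i_{1+k}(x_i,u,v).$$
The first term is finite and $f_i$ is strict. Hence $1+k\ge2\rho$, and $|\tau|\ge k\ge\rho$.

Put $\theta=\rho/|\tau|\le1$ and $\psi'=\psi-(1-\theta)\tau$. By (5.3) and $\tau\le\alpha$, we have $0\le\psi'\le\alpha$. Also
$$e'-\partial\psi'=r-\theta\,\partial\tau.$$
The flow $\theta\tau$ carries a total of $\rho$ out of $X$. Hence $\langle r,\theta\partial\tau\rangle\ge\alpha\rho$ by (5.2), and $\|\theta\partial\tau\|_2^2\le2\rho^2$. Since $\alpha\ge4\rho$,
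$$\|r_\alpha(e')\|_2^2\le\|r\|_2^2-2\alpha\rho+2\rho^2\le\|r\|_2^2-\alpha\rho.$$

For the last assertion, let $z$ be any minimizer of $f_i[p']$. By closeness, the bound on $\tau_i$, and (2.1),
$$y_i(v)\le z(v)+2n_i\sigma+4\rho(n_i-1)+1\le z(v)+2n_i\cdot5n^2\sigma.\qquad∎$$

By Lemma 5.2, $\sigma$-closeness is restored in Step 2 by $\lceil\log_{n_i}(5n^2)\rceil$ applications of Lemma 3.3(1), with $s=\dots,n_i^2\sigma,n_i\sigma,\sigma$. These take $O(n_i^3\log n/\log n_i)=O(n\,n_i^2)$ steps. By (3.1), one execution of Steps 1 and 2, or of Step 3, takes $O(\kappa n^3)$ steps.

At the end of a phase, consecutive values of $\hat r$ differ by less than $2\alpha$, and $\hat r(V)=0$. Every vector of $Z_\alpha$ has $\ell_\infty$-norm at most $\alpha(n-1)$. Hence $\|\hat e\|_\infty\le3\alpha(n-1)$. By (5.1), for every choice of the minimizers $x_i$,
$$\|e\|_\infty\le3\alpha n.\tag{5.5}$$

Since $\alpha$ is then halved, the next phase starts with $\|e\|_\infty\le6\alpha n$. This also holds in the first phase, where $\|e\|_\infty\le2\kappa nU$. So every phase starts with
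$$\|r\|_2^2\le\|e\|_2^2\le36n^3\alpha^2.$$
By Lemma 5.2, a phase executes Step 2 at most $36n^3\alpha/\rho=144\kappa n^3$ times with $\lambda$ finite. There are $O(\log U)$ phases, so Steps 1–3 take $O(\kappa^2n^6\log U)$ steps in total.

### 5.3. Step 4 and the proof of Theorem 3.1

Let $x_i$ now be the minimizers computed in Step 4, and put $e=\sum_i x_i-b$. As $\sigma=1$, inequality (5.5) gives $\|e\|_1\le24\kappa n^4$. We finish by the standard successive shortest path method (see [14], [16]), which we describe for completeness.

Suppose that $e\ne0$. For each $i$ and each pair of distinct $u,v\in V_i$ with $\Delta^i_1(x_i,u,v)$ finite, take an arc $(u,v)$ of color $i$ with this length. All lengths are nonnegative. Let $S^+$ and $S^-$ be the sets on which $e$ is positive and negative, respectively.

If the set $X$ reachable from $S^+$ misses $S^-$, then $e(X)>0$. By the local optimality criterion, each $x_i$ minimizes $z(X)$ on $\operatorname{dom}f_i$. Hence (Q) is infeasible.

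Otherwise let $\pi(v)$ be the distance from $S^+$ to $v$, truncated at the distance from $S^+$ to $S^-$. Replace $p$ by $p-\pi$. All lengths remain nonnegative, so each $x_i$ remains a minimizer. There is now a path of length zero from $S^+$ to $S^-$; choose one with the fewest arcs.

By (2.2), two consecutive arcs of this path have different colors. Thus its arcs of color $i$, listed in order as $(u_1,v_1),\dots,(u_k,v_k)$, have distinct ends. No arc $(u_j,v_l)$ with $j<l$ has length zero. So these arcs form the unique perfect matching of minimum length, in color $i$, between their tails and heads.

The unique-max lemma [17, Lemma 2.4] states that, for such a unique matching, performing all its exchanges changes the function value by exactly the length of the matching. Hence $x_i+\sum_j(\chi_{v_j}-\chi_{u_j})$ is again a minimizer. Doing this for all colors decreases $\|e\|_1$ by 2.

Each augmentation takes $O(\kappa n^2)$ steps, so Step 4 takes $O(\kappa^2n^6)$ steps. When $e=0$, the solution is feasible and $p$ is a certificate. This proves Theorem 3.1. ∎

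### 5.4. Proof of Theorem 3.2

We use a standard adversary argument. Take one arc $(u,v)$ with zero cost and capacity interval $[0,U]$. Let $f(t(\chi_u-\chi_v))=g(t)$ for $t\in\{0,\dots,U\}$, and let $f=+\infty$ elsewhere. Then $f$ is M-convex whenever $g$ is convex.

The adversary keeps a convex $g\ge0$ whose zero set is an interval $I$ containing no queried point. Initially $g=0$. If $t\in I$ is queried, let $I'$ be a larger of the two intervals of $I\setminus\{t\}$. Before answering, the adversary replaces $g$ by
$$\max\{g,\ \varepsilon\operatorname{dist}(\cdot,I')\},$$
with a rational $\varepsilon>0$ so small that no value outside $I$ changes.

After $q$ queries, $|I|+1\ge(U+2)/2^q$. If $2^q\le(U+2)/3$, then $|I|\ge2$. The same operation then makes a point of $I$ other than the algorithm's answer the unique minimizer. ∎

## A. Appendix: Computing the projection

The following formula is well known for permutahedra. Let $e(V)=0$. Number the vertices so that $e(v_1)\ge\dots\ge e(v_n)$, and put
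$$X_j=\{v_1,\dots,v_j\},\qquad g(j)=e(X_j)-\alpha j(n-j)\qquad(0\le j\le n).$$
Let $\bar g$ be the least concave majorant of $g$, and define
$$r(v_j)=\bar g(j)-\bar g(j-1).$$
This vector can be computed in $O(n^2)$ steps. For integral $e$ and $\alpha$, its entries have denominators at most $n$. We show that $r=r_\alpha(e)$.

Put $z=e-r$. Then $z(V)=0$ and $z(X_j)\le\alpha j(n-j)$, with equality at every breakpoint of $\bar g$. Between breakpoints, $z(v_j)$ is nonincreasing because $e(v_j)$ is. At a breakpoint $j$,
$$z(v_j)\ge\alpha(n-2j+1)>\alpha(n-2j-1)\ge z(v_{j+1}).$$
Thus $z$ is sorted, and $z(X)\le\alpha|X|(n-|X|)$ for every $X\subseteq V$. By the max-flow min-cut theorem, $z\in Z_\alpha$.

Every upper level set of $r$ satisfies this inequality with equality. Hence $z$ maximizes $\langle r,\cdot\rangle$ over $Z_\alpha$, which is the condition for $z=e-r$ to be the projection of $e$.
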